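# Modal Candidates in the Supremum Norm: Random Grids and the Parking Constant π/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mode hunting method of Burman and Polonik begins by repeatedly choosing the observation with the smallest $k_1$-nearest neighbor distance and deleting its $k_2$ nearest neighbors. We ask where the chosen candidates lie and how many there are. We use the supremum distance in $\mathbf R^p$ and assume $\log n\ll k_2\ll k_1\ll n/\log n$. Wherever the slope of a smooth density does not dominate the sampling noise, the rescaled candidates converge to a random rectangular grid whose coordinates are independent renewal processes. If the slope is negligible, the spacings are distributed as $\sec^2\Theta$ with $\Theta$ uniform on $(0,\pi/4)$. For uniform data on a cube, the number of candidates is asymptotic to $(\pi/2)^p\,n/k_2$. These results rest on an exact solution of greedy cube packing driven by an additive Brownian motion, in every dimension and for every drift. Without drift the packing has density $(\pi/4)^p$.

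*Keywords:* Additive Brownian motion, distribution free, ladder epochs, modality, nearest neighbor method, random packing, renewal process.

*AMS subject classification:* Primary: 62G20, 60D05; secondary: 60G55, 60J65, 62H30.

## 1 Introduction

This paper studies the selection stage of the mode hunting method of Burman and Polonik (2009), henceforth BP. Their method first extracts a list of modal candidates from a multivariate sample, and then tests pairs of candidates for an antimode between them. BP describe the selection as heuristic, and their theory takes its output as given. Yet the selection determines which tests are performed, and how many. So what does the list look like?

Let $\widehat d_1(x)$ be the distance from $x$ to its $k_1$-th nearest observation. The algorithm picks the observation minimizing $\widehat d_1$, deletes its $k_2$ nearest neighbors, and repeats this until no data are left. This is a sequential packing scheme, and such schemes can rarely be solved in more than one dimension. This one can, for the following reason.

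In the supremum distance, neighborhoods are cubes. A large cube that is moved slightly gains one thin slab and loses another in each coordinate direction. The slabs are almost disjoint. Hence, on the scale of a $k_2$-neighborhood with $k_2\ll k_1$, the function $-\widehat d_1$ behaves like

$$Z_\mu(t)=\sum_{i=1}^p\big(\beta_i(t_i)+\mu_it_i\big),\qquad t\in\mathbf R^p. \tag{1}$$

Here the $\beta_i$ are independent two-sided standard Brownian motions, and $\mu$ is the ratio of the slope of the density to the sampling noise. We obtain three results.

(i) *The limit model.* Greedy selection applied to $Z_\mu$ produces a Cartesian product of $p$ independent stationary renewal processes. Their laws and intensities are explicit for every $\mu$. For $\mu=0$ each has intensity $\pi/4$ (Theorem 4.1).

(ii) *Location of the candidates.* Suppose that the density is smooth and $\log n\ll k_2\ll k_1\ll n/\log n$. Wherever the slope-to-noise ratio has a finite limit, the rescaled candidates converge to this grid (Theorem 4.2). So they line up in rows and columns, although the data have no such structure.

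(iii) *Number of candidates.* Under the same conditions, if that ratio has a finite limit throughout the support, we find the total number to first order. For uniform data on a cube it is $(\pi/2)^p\,n/k_2$. If $k_1=O(n^{4/(p+4)})$, the $k_1$-neighborhood of a twice continuously differentiable mode contains about $(\pi/2)^p\,k_1/k_2$ candidates. In both cases the screening test of BP removes only a fraction equal to its nominal level (Theorem 4.3).

The statements on uniform data and on modes apply to the neighborhood sizes recommended by BP when $p\le3$. For those sizes we do not obtain the total count under a density that is not flat.

We now turn to related work. Rates for nearest neighbor estimators of modes are given by Dasgupta and Kpotufe (2014), and local extremes of kernel estimates are counted by Konakov and Mammen (1997). The deletion scheme is known in image analysis as greedy non-maximum suppression. We know of no earlier limit theory for the candidates of BP.

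The closest probabilistic work is by Leuridan (2010) and Pitman and Tang (2018). They study the points at which a Brownian path is maximal within distance one, which form a renewal process of intensity $1/\pi$. These points are only the first generation of our selection in dimension one. Further generations fill the holes between them until the packing is saturated.

If cubes instead arrive in independent random order, one obtains the parking model of Rényi (1958), with density $0.7476\ldots$ on the line. Limit theorems hold in all dimensions (Penrose 2001; Schreiber, Penrose and Yukich 2007), but to our knowledge there is no formula for the density when $p\ge2$. Palásti (1960) conjectured that it is the $p$-th power of Rényi's constant, which simulations do not support (Blaisdell and Solomon 1970). The packing of Torquato and Stillinger (2006) is solvable in all dimensions but is not saturated. Ours is saturated, and the analogue of Palásti's formula holds exactly.

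Several ingredients are classical. Additive Brownian motion is a familiar local approximation to the Brownian sheet (Dalang and Walsh 1993). Our greedy sets are continuous versions of kernels of directed graphs (von Neumann and Morgenstern 1944); for kernels in products of finite graphs see, e.g., Lakshmi and Vidhyapriya (2016). We also use ladder epochs and duality for random walks (Feller 1971, Chapter XII).

Section 2 defines the algorithm and its idealized version, and Section 3 gives examples. The theorems are stated in Section 4 and proved in Section 5. Section 6 contains the supporting results, including an exact solution for random walks.

## 2 The method and its idealized version

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbf R^p$ with distribution $F$ and density $f$. We write $|x|=\max_i|x_i|$ and $B(x,r)=\{y:|y-x|\le r\}$, while $\|x\|$ is the Euclidean norm. The axes are fixed, and no data-dependent standardization is applied. For $j=1,2$, let $\widehat d_j(x)$ be the smallest $r$ such that $B(x,r)$ contains at least $k_j$ observations. The first two steps of BP are as follows.

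**Step (I): Selection.** Among the observations not yet deleted, choose the one, $W$, with the smallest value of $\widehat d_1$, breaking ties by index. Delete all observations in $B(W,\widehat d_2(W))$, including $W$. Repeat until none remain. Both distance functions always refer to the complete sample. The set of chosen points is denoted by $\mathcal W_n$.

**Step (II): Screening.** Let $N$, $\bar X$ and $\widehat\Sigma$ be the number, mean and covariance matrix of the observations in $B(x,\widehat d_2(x))$. Hotelling's statistic is
$$Q(x)=N(\bar X-x)'\widehat\Sigma^{-1}(\bar X-x),$$
with $Q(x)=0$ if $\widehat\Sigma$ is singular. Put $\mathcal W_n^*=\{W\in\mathcal W_n:Q(W)\le c_n\}$. The critical values $c_n$ converge to the $(1-\alpha)$-quantile $c$ of $\chi^2_p$, where $0<\alpha<1$. BP take $\alpha=0.01$.

A function such as (1) has no global maximum from which to start. We therefore describe the outcome of greedy selection by two properties.

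**Definition.** A set $S\subset\mathbf R^p$ is a *greedy set* for a continuous function $z$ if

**G1.** $|s-s'|\ge1$ for all distinct $s,s'\in S$;

**G2.** for every $t\in\mathbf R^p$ there is an $s\in S$ with $|t-s|\le1$ and $z(s)\ge z(t)$.

All inequalities are weak, so that the definition is preserved under limits. Convergence of point sets always means vague convergence of their counting measures.

### 2.1 Note on the neighborhood sizes

Where $f(x)>0$, the two neighborhoods have approximate radii
$$h_n(x)=\frac12\Big(\frac{k_1}{nf(x)}\Big)^{1/p},\qquad \delta_n(x)=\frac12\Big(\frac{k_2}{nf(x)}\Big)^{1/p}.$$
Move the larger cube by $\delta_n$ along the $i$-th axis. The number of observations in it then changes with approximate mean $k_1\delta_n\partial_if/f$ and variance $k_1\delta_n/h_n$. The ratio of mean to standard deviation is

$$\sqrt{k_1h_n\delta_n}\;\frac{\partial_if}{f}=\frac{\kappa_n\,\partial_if}{2f^{1+1/p}},\qquad\text{where}\quad \kappa_n=\sqrt{k_1}\,\Big(\frac{k_1k_2}{n^2}\Big)^{1/(2p)}. \tag{2}$$

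The limit of this ratio will be the drift $\mu_i$ in (1).

## 3 Illustrations

The examples below are asymptotic consequences of Sections 4 and 6. In the first two we use the rule of thumb of BP for $p=2$, namely $k_1\asymp n^{2/3}$ and $k_2\sim\sqrt n$.

### 3.1 Uniform data on a square

Covering and packing considerations only place the number of candidates between about $\sqrt n$ and $4\sqrt n$. It is in fact asymptotic to $(\pi^2/4)\sqrt n\approx2.467\sqrt n$. In the limit, 99% of the candidates pass Step (II) at level $0.01$.

### 3.2 Standard normal data in the plane

The $k_1$ observations nearest to the mode include about $2.467\,k_1/k_2\asymp n^{1/6}$ candidates. Here $\kappa_n\asymp n^{1/8}$. Around the point $y/\kappa_n$, the limiting grid is the one with drift $\mu=-\sqrt{\pi/2}\,y$. The intensity $\lambda(\nu)$ of grid lines in a coordinate with drift $\nu$ is given by (4) below. Some values are:

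| $\nu$ | 0 | ±1 | ±2 | ±4 |
|---|---|---|---|---|
| $\lambda(\nu)$ | 0.785 | 0.826 | 0.900 | 0.970 |

### 3.3 Peak picking in a random walk

Go through the times of a long random walk from the highest value to the lowest. Keep a time if it is at least $m$ steps from all times kept so far. For every continuous symmetric step distribution, the limiting fraction kept is
$$\Big(\frac23\cdot\frac45\cdots\frac{2m-2}{2m-1}\Big)^2$$
(Proposition 6.4). By Wallis' formula, $m$ times this fraction tends to $\pi/4$.

## 4 Large sample results

We begin with the limit model. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$M(\nu)=\nu\Phi(\nu)+\varphi(\nu)+\frac{\Phi(\nu)-1/2}{\nu},\qquad M(0)=\sqrt{2/\pi}.$$

**Theorem 4.1** *Let $p\ge1$ and $\mu\in\mathbf R^p$. Almost surely $Z_\mu$ has exactly one greedy set. It is of the form $S_\mu=S_{\mu_1}\times\dots\times S_{\mu_p}$, where the factors are independent stationary renewal processes.*

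*The spacing $G$ of a factor with drift $\nu$ satisfies*
$$P(G>\ell)=P(\ell-1<\tau_\ell<1),\qquad\ell>0, \tag{3}$$
*where $\tau_\ell$ is the location of the maximum of $\beta_1(t)+\nu t$ on $[0,\ell]$. The intensity of this factor is*
$$\lambda(\nu)=\frac1{2M(\nu)M(-\nu)}. \tag{4}$$
*In particular $\lambda(0)=\pi/4$. For $\nu=0$, $G$ is distributed as $\sec^2\Theta$ with $\Theta$ uniform on $(0,\pi/4)$.*

**Remarks.** (i) All spacings lie in $(1,2)$. Hence the cubes of side one centered at the points of $S_\mu$ are disjoint, and no further such cube can be added. They cover the fraction $\prod_i\lambda(\mu_i)$ of space.

(ii) Let $\mu=0$. By Leuridan's intensity $1/\pi$, only a fraction $(4/\pi^2)^p$ of the points $s\in S_0$ maximize $Z_0$ on $B(s,1)$. In the plane this is about 16%. The others are selected because their better neighbors were deleted.

(iii) For $\nu=0$ we have $EG=4/\pi$ and $EG^2=16/(3\pi)$. By the renewal central limit theorem, $\#(S_0\cap[0,L]^p)$ is asymptotically normal with mean $(\pi L/4)^p$ and variance
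$$p\,\Big(\frac\pi4\Big)^{2p-2}\,\frac{\pi(\pi-3)}{12}\,L^{2p-1}.$$
In Rényi's model the variance has order $L^p$.

For the results on the sample we need the following.

**Assumptions.**

**A1.** $k_2/\log n\to\infty$, $k_2/k_1\to0$ and $k_1(\log n)/n\to0$.

**A2.** There is an open set $U$, with boundary of Lebesgue measure zero, such that $f$ is positive and continuously differentiable on $U$ and vanishes elsewhere. Further, $f(x)\le C(1+|x|)^{-p-\gamma}$ for some $C,\gamma>0$.

To describe Step (II), let $\mathcal N$ be a standard white noise on $\mathbf R^p$, independent of $Z_\mu$. Let $H$ be the continuous version of
$$H(t)=\sqrt{3\cdot2^{-p}}\int_{B(t,1)}(\xi-t)\,\mathcal N(d\xi).$$
Each $H(t)$ is a standard normal vector. Put $S^*_\mu=\{s\in S_\mu:\|H(s)\|^2\le c\}$.

**Theorem 4.2** *Suppose that A1 and A2 hold, that $x_n\to x\in U$, and that for some $\mu\in\mathbf R^p$*
$$\sup_{|y-x_n|\le2h_n(x_n)}\Big|\frac{\kappa_n\nabla f(y)}{2f(x)^{1+1/p}}-\mu\Big|\to0. \tag{5}$$
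*Then*
$$\Big(\frac{\mathcal W_n-x_n}{\delta_n(x_n)},\ \frac{\mathcal W^*_n-x_n}{\delta_n(x_n)}\Big)\to_{\mathcal D}(S_\mu,S^*_\mu).$$

**Theorem 4.3** *Suppose that A1 and A2 hold.*

*(a) Assume that $\kappa_n\to\kappa<\infty$, or else that $f$ is locally constant on $U$, in which case put $\kappa=0$. Then*
$$\frac{k_2}{n}\,\#\mathcal W_n\to_P 2^p\int_U\ \prod_{i=1}^p\lambda\Big(\frac{\kappa\,\partial_if(x)}{2f(x)^{1+1/p}}\Big)\,f(x)\,dx. \tag{6}$$
*For $\kappa=0$ the limit is $(\pi/2)^p$ and does not depend on $f$.*

*(b) Assume instead that $k_1=O(n^{4/(p+4)})$. If $f$ is twice continuously differentiable near $x\in U$ and $\nabla f(x)=0$, then*
$$\frac{k_2}{k_1}\,\#\big(\mathcal W_n\cap B(x,\widehat d_1(x))\big)\to_P(\pi/2)^p.$$

*(c) Parts (a) and (b) hold for $\mathcal W_n^*$ with the limits multiplied by $1-\alpha$.*

**Discussion of the assumptions.**

a) BP recommend $k_1\asymp n^{4/(p+4)}$ and $k_2=\min(\sqrt n,k_1)$. This choice satisfies A1 exactly when $p\le3$. It has $\kappa_n\to\infty$, so part (a) then applies only to flat densities, while part (b) applies at every smooth mode. For other densities, part (a) requires smaller neighborhoods.

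b) Finite drift is essential to our argument. Infinite drift corresponds to a linear function $z$, which does not determine the density of its greedy sets when $p\ge2$. For $z(t)=t_1$, every lattice $\mathbf Z\times(a\mathbf Z)^{p-1}$ with $1\le a\le2$ is greedy.

c) The product structure uses both the supremum distance and $k_2/k_1\to0$. We make no claim for the Euclidean distance.

## 5 Proofs of main results

The arguments below use the results of Section 6, whose proofs do not depend on this section.

**Proof of Theorem 4.1.** Lemmas 6.3 and 6.1 give existence, uniqueness and the product form. The $i$-th factor depends only on $\beta_i$, so the factors are independent.

It remains to find the law of the greedy set $S_\nu$ of $b(t)=\beta_1(t)+\nu t$. Let $S^{(m)}$ be the $m$-greedy set of the random walk $Y_j=b(j/m)$, $j\in\mathbf Z$, as defined before Proposition 6.4. Since $b$ is continuous, the sets $S^{(m)}/m$ satisfy the conditions of Lemma 6.2. Hence $S^{(m)}/m\to S_\nu$ almost surely.

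By Proposition 6.4, $S^{(m)}/m$ is a stationary renewal process on $\mathbf Z/m$ with spacings in $[1,2]$. The maximizer $\tau_\ell$ is almost surely unique and has a continuous distribution. So (10) shows that the spacing distributions converge to the one in (3).

A stationary renewal process is generated from a size-biased spacing, a uniform position of the origin in that spacing, and independent spacings on both sides. All these ingredients converge in distribution. Thus $S_\nu$ is a stationary renewal process with spacing law (3).

By Shepp (1979) and Buffet (2003), $\tau_\ell$ has density $2a_\nu(s)a_{-\nu}(\ell-s)$ on $0<s<\ell$, where
$$a_\nu(s)=s^{-1/2}\varphi(\nu\sqrt s)+\nu\Phi(\nu\sqrt s).$$
Differentiation gives $a_\nu(s)=\frac d{ds}\{\sqrt s\,M(\nu\sqrt s)\}$. Integrating (3) over $\ell$ and substituting $u=\ell-s$, we obtain
$$EG=2\int_0^1a_\nu(s)\,ds\int_0^1a_{-\nu}(u)\,du=2M(\nu)M(-\nu).$$
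This proves (4). For $\nu=0$ and $1\le\ell\le2$, the arcsine law gives
$$P(G\le\ell)=2P(\tau_\ell\le\ell-1)=\frac4\pi\arcsin\sqrt{\frac{\ell-1}\ell}=\frac4\pi\arctan\sqrt{\ell-1}.$$
This is the distribution function of $\sec^2\Theta$. □

**Proof of Theorem 4.2.** We use the processes $Z_n,r_n,e_n,Q_n$ of Proposition 6.5. By the almost sure representation theorem (van der Vaart and Wellner 1996, Theorem 1.10.4), the samples can be realized on one probability space so that, almost surely and locally uniformly,
$$Z_n\to Z_\mu,\qquad r_n\to1,\qquad e_n\to0,\qquad Q_n\to\|H\|^2. \tag{7}$$
Let $S_n=(\mathcal W_n-x_n)/\delta_n(x_n)$, and rescale the observations in the same way. We check the conditions of Lemma 6.2.

Of two candidates $s\ne s'$, the later one lies outside the cube deleted by the earlier one. Hence $|s-s'|>\min(r_n(s),r_n(s'))$, and condition (i) follows from (7).

For condition (ii), let $|t|\le T$ and let $\xi$ be an observation nearest to $t$. For large $n$ we have $|\xi-t|=e_n(t)\le1$. The point $\xi$ was deleted by some candidate $s$, possibly $\xi$ itself, and was still available when $s$ was chosen. Therefore
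$$|\xi-s|\le r_n(s),\qquad Z_n(s)\ge Z_n(\xi). \tag{8}$$

We must exclude that $s$ is far away. If $r_n(s)\ge2$, then $B(s,r_n(s))$ contains a cube $B(y,2)$ that contains $\xi$. The interior of this cube holds fewer than $k_2$ observations, so $r_n(y)\ge2$. As $|y|\le T+3$, this contradicts (7) for large $n$. Thus $r_n(s)<2$ and $|s|\le T+3$. Now (7) and (8) give condition (ii).

By Theorem 4.1 and Lemma 6.2, $S_n\to S_\mu$ almost surely. The set $S_\mu$ is countable and independent of $H$, so almost surely none of its points has $\|H(s)\|^2=c$. The last limit in (7) then shows that the screened sets converge to $S_\mu^*$. □

**Proof of Theorem 4.3.** For $x\in U$ and $L\ge1$ put
$$N_{n,L}(x)=(2L)^{-p}\,\#\big(\mathcal W_n\cap B(x,L\delta_n(x))\big).$$
On the event $\Omega_n$ of Lemma 6.6, this is bounded uniformly in $n$, in $L$, and in $x$ ranging over a compact subset of $U$.

(a) Let $\mu(x)=\kappa\nabla f(x)/(2f(x)^{1+1/p})$ and $\Lambda(x)=\prod_i\lambda(\mu_i(x))$. Condition (5) holds with $x_n=x$ and $\mu=\mu(x)$. By stationarity, $S_{\mu(x)}$ almost surely has no point on the boundary of $B(0,L)$. So Theorem 4.2 gives
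$$N_{n,L}(x)\to_{\mathcal D}(2L)^{-p}\,\#\big(S_{\mu(x)}\cap B(0,L)\big).$$
By the renewal law of large numbers, the right side tends to $\Lambda(x)$ as $L\to\infty$. Hence
$$\lim_{L\to\infty}\limsup_{n\to\infty}E\big[\,|N_{n,L}(x)-\Lambda(x)|\,\mathbf 1_{\Omega_n}\big]=0. \tag{9}$$

Let $g$ be continuous with compact support in $U$. By (9) and the uniform bound, $\int gfN_{n,L}$ tends in probability to $\int gf\Lambda$ when first $n\to\infty$ and then $L\to\infty$.

On the other hand, let $K'\subset U$ be a compact neighborhood of the support of $g$. For fixed $L$ and large $n$, uniform continuity gives
$$\int gfN_{n,L}=\sum_{W\in\mathcal W_n}(2L)^{-p}\int_{|x-W|\le L\delta_n(x)}g(x)f(x)\,dx=\frac{k_2}{2^pn}\sum_{W\in\mathcal W_n\cap K'}\big(g(W)+o(1)\big).$$
The $o(1)$ is uniform, and on $\Omega_n$ the last sum has $O(n/k_2)$ terms. Therefore
$$\frac{k_2}n\sum_{W\in\mathcal W_n}g(W)\to_P2^p\int gf\Lambda.$$
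Now take $0\le g\le1$ with $g=1$ on a large compact subset of $U$. Since $\Lambda\le1$, Lemma 6.6(ii) yields (6).

(b) Write $h=h_n(x)$. We have
$$\kappa_n^2h^2=O\big(k_1(k_1/n)^{4/p}(k_2/k_1)^{1/p}\big)\to0.$$
Also $\nabla f=O(h)$ within distance $O(h)$ of $x$. Thus (5) holds with $\mu=0$ and $x_n=x+hy$, for every fixed $y$. Consequently (9) holds for $N_{n,L}(x+hy)$, with $(\pi/4)^p$ in place of $\Lambda(x)$.

Let $g$ be continuous with compact support in $\mathbf R^p$. Since $(\delta_n(x)/h)^p=k_2/k_1$, the calculation in (a) gives, on $\Omega_n$,
$$\int g(y)N_{n,L}(x+hy)\,dy=\frac{k_2}{k_1}\sum_{W\in\mathcal W_n}g\Big(\frac{W-x}h\Big)+o(1).$$
Hence the normalized sum on the right tends in probability to $(\pi/4)^p\int g$. Approximate the indicator of $B(0,1)$ from above and below, and use $\widehat d_1(x)/h\to_P1$, which is shown in the proof of Proposition 6.5. The assertion follows.

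(c) Given $S_\mu$, each of its points is retained in $S^*_\mu$ with probability $1-\alpha$. The decisions for two points more than distance 2 apart are independent. The conditional variance of $\#(S_\mu^*\cap B(0,L))$ is therefore $O(L^p)$. So this count, divided by $(2L)^p$, tends in probability to $(1-\alpha)\prod_i\lambda(\mu_i)$. With this change, the proofs of (a) and (b) apply to $\mathcal W_n^*$. □

## 6 Miscellaneous results

Let $b:\mathbf R\to\mathbf R$ be continuous. Call $a$ a *peak* if $b(a)>b(t)$ whenever $0<|t-a|\le1$. Call $S\subset\mathbf R$ *strictly greedy* for $b$ if

**S1.** distinct points of $S$ are more than distance 1 apart;

**S2.** for each $t\notin S$ there is an $s\in S$ with $|t-s|<1$ and $b(s)>b(t)$;

**S3.** the peaks belonging to $S$ are unbounded in both directions.

It is easy to see that a product of greedy sets is greedy for the sum of the functions. The main point of the first lemma is uniqueness. Without it, small errors could in principle travel along chains of touching cubes and destroy the grid.

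**Lemma 6.1** *Let $S_i$ be strictly greedy for $b_i$, $i=1,\dots,p$. Then $S=S_1\times\dots\times S_p$ is the unique greedy set for $z(t)=\sum_ib_i(t_i)$.*

**Proof.** Let $\psi_i:\mathbf R\to S_i$ fix the points of $S_i$ and send every other point to a point supplied by S2. Then the coordinatewise map $\psi:\mathbf R^p\to S$ satisfies $|\psi(t)-t|<1$, and $z(\psi(t))>z(t)$ unless $\psi(t)=t$. Together with S1, this shows that $S$ is greedy.

Let $S'$ be any greedy set. Choose peaks $a_i<c_i$ in $S_i$ and put $\Pi=\prod_i[a_i,c_i]$. We may choose $\psi_i$ to equal $a_i$ on $(a_i-1,a_i]$ and $c_i$ on $[c_i,c_i+1)$. By S1, $\psi$ then maps $\Pi^+=\prod_i(a_i-1,c_i+1)$ into $\Pi$.

Suppose that the finite set $(S\cap\Pi)\setminus S'$ is not empty, and let $s$ maximize $z$ over it. Take interior points $t_j$ of $\Pi$ with $t_j\to s$, and apply G2 for $S'$ to each of them. Since $S'$ is locally finite, one point $y\in S'$ serves infinitely many $j$. It satisfies
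$$|y-s|\le1,\qquad z(y)\ge z(s),\qquad y\in\Pi^+.$$
The last property holds because $y$ is within distance 1 of an interior point of $\Pi$. It implies $\psi(y)\in S\cap\Pi$.

If $\psi(y)\ne y$, then $z(\psi(y))>z(s)$, so $\psi(y)\in S'$ by the choice of $s$. This violates G1, as $|\psi(y)-y|<1$. If $\psi(y)=y$, then $y\in S$, and S1 forces $y=s$. This contradicts $s\notin S'$.

Hence $S\cap\Pi\subset S'$, and S3 gives $S\subset S'$. Finally, every $y\in S'$ is at distance less than 1 from $\psi(y)\in S'$. By G1, $y=\psi(y)\in S$. □

**Lemma 6.2** *Let the continuous function $z$ have a unique greedy set $S$. Let $S_n\subset\mathbf R^p$ be such that, for all $T,\epsilon>0$, the following hold for large $n$:*

*(i) distinct points of $S_n\cap B(0,T)$ are at least $1-\epsilon$ apart;*

*(ii) for each $t\in B(0,T)$ there is an $s\in S_n$ with $|t-s|\le1+\epsilon$ and $z(s)\ge z(t)-\epsilon$.*

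*Then $S_n\to S$.*

**Proof.** By (i), every subsequence has a further subsequence converging to a set $S'$ that satisfies G1. Given $t$, choose points $s_n\in S_n$ along this subsequence according to (ii), with $\epsilon=\epsilon_n\to0$. They have a limit point $s\in S'$, which satisfies $|t-s|\le1$ and $z(s)\ge z(t)$. So $S'$ is greedy and equals $S$. □

**Lemma 6.3** *For every $\nu\in\mathbf R$, the path $b(t)=\beta_1(t)+\nu t$ almost surely has a strictly greedy set.*

**Proof.** We use three almost sure properties.

(a) *Distinct local maxima have distinct values.* This is standard for $\nu=0$ (see Leuridan 2010, Lemme 1). It extends to all $\nu$ because the laws are equivalent on bounded intervals.

(b) *If $s$ is a local maximum, then $b$ exceeds $b(s+j)$ at points arbitrarily close to the right of $s+j$, for $j=1,2$. It also exceeds $b(s-1)$ at points arbitrarily close to the left of $s-1$.* By (a), each local maximum is the maximizer $\sigma$ of $b$ on some rational interval of length less than one. For a fixed such interval, $\sigma+j$ is a stopping time for the motion started at the left endpoint. The strong Markov property gives the first claim, and time reversal gives the second.

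(c) *The peaks are unbounded in both directions.* The events that the maximizer on $[3j,3j+3]$ lies in the middle third are independent and have the same positive probability. Such a maximizer is a peak.

Start with the set of all peaks, which satisfies S1. Suppose that two consecutive points $s<s'$ of the current set have $s'-s\ge2$. Both are local maxima. So (b) shows that $s'-s>2$, and that the maximum of $b$ on $[s+1,s'-1]$ is not attained at an endpoint. By (a), it is attained at a unique local maximum $u$. Add $u$ to the set.

This preserves S1. It also preserves the following property: every point outside the set but at distance less than one from it has a strictly higher point of the set at distance less than one. Indeed, the newly covered points lie in $[s+1,s'-1]$, and there $u$ is the unique maximizer.

By S1, the procedure ends after finitely many steps between any two consecutive peaks. All spacings are then less than 2, so S2 holds. S3 follows from (c). □

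Next let $(Y_j)_{j\in\mathbf Z}$ be a random walk with $Y_0=0$. Assume that its step distribution is continuous and gives positive probability to both signs. Fix an integer $m\ge1$. A subset $S$ of an interval $I\subset\mathbf Z$ is *$m$-greedy in $I$* if its points are at least $m$ apart, and for each $j\in I$ there is an $s\in S$ with $|j-s|<m$ and $Y_s\ge Y_j$.

Let $\sigma_\ell$ be the maximizer of $Y$ on $\{0,\dots,\ell\}$. Put $u_0^\pm=1$ and $u_j^\pm=P(\pm Y_1>0,\dots,\pm Y_j>0)$.

**Proposition 6.4** *Almost surely every interval $I$ has a unique $m$-greedy set $S(I)$. The set $S(\mathbf Z)$ is a stationary renewal process whose spacing $G_m$ satisfies*
$$P(G_m>\ell)=P(\ell-m<\sigma_\ell<m),\qquad\ell=0,1,2,\dots, \tag{10}$$
*and*
$$EG_m=\Big(\sum_{j=0}^{m-1}u_j^+\Big)\Big(\sum_{j=0}^{m-1}u_j^-\Big). \tag{11}$$
*For symmetric steps the intensity is $\prod_{j=1}^{m-1}\big(2j/(2j+1)\big)^2$.*

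**Proof.** The values $Y_j$ are almost surely distinct. The definition then says that a site belongs to $S$ if and only if no higher point of $S$ lies at distance less than $m$. For finite $I$, this decides the sites uniquely in decreasing order of $Y$.

We shall use a splitting property. If $a\in S$, then $S$ is $m$-greedy in $I$ if and only if its parts in $I\cap(-\infty,a]$ and $I\cap[a,\infty)$ are $m$-greedy in these intervals. The reason is that a selected point on one side of $a$ is at distance at least $m$ from all sites on the other side.

A site that is higher than all others at distance less than $m$ must be selected in every interval containing it. Such sites are almost surely unbounded in both directions, by independence over disjoint blocks. Splitting at them gives existence and uniqueness for infinite $I$. Uniqueness implies stationarity.

For $t_0<\dots<t_r$, splitting shows that the event $S(\mathbf Z)\cap[t_0,t_r]=\{t_0,\dots,t_r\}$ is the intersection of the events
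$$t_0\in S((-\infty,t_0]),\qquad S([t_{i-1},t_i])=\{t_{i-1},t_i\}\quad(1\le i\le r),\qquad t_r\in S([t_r,\infty)).$$
These depend on disjoint sets of steps. The probability of the intersection is therefore
$$P(0\in S(\mathbf Z))\prod_{i=1}^rq(t_i-t_{i-1}),\qquad\text{where}\quad q(\ell)=P\big(S([0,\ell])=\{0,\ell\}\big).$$
So $S(\mathbf Z)$ is a renewal process with spacing law $q$, which vanishes outside $m\le\ell<2m$.

For $\ell$ in this range, write $q=q^++q^-$ according to the sign of $Y_\ell$. Call $j\ge1$ a ladder epoch if $Y_j>\max_{0\le i<j}Y_i$. The event defining $q^+(\ell)$ occurs if and only if $Y_1,\dots,Y_{\ell-m}$ are negative and $\ell$ is a ladder epoch. In other words, $\ell$ is a ladder epoch and the first ladder interval is longer than $\ell-m$.

The ladder intervals are i.i.d., possibly defective. Reversing the order of those that make up $[0,\ell]$ therefore preserves probabilities. After reversal, it is the last interval that is longer than $\ell-m$. Hence
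$$q^+(\ell)=P(\text{the first ladder epoch in }[m,\infty)\text{ equals }\ell).$$
Summation gives $\sum_{j\le\ell}q^+(j)=P(\sigma_\ell\ge m)$. Applied to the walk $(Y_{-j})$, the same argument gives $\sum_{j\le\ell}q^-(j)=P(\sigma_\ell\le\ell-m)$. This proves (10) for $m\le\ell<2m$. For the other values of $\ell$ it is trivial.

By duality, $P(\sigma_{i+j}=i)=u_i^+u_j^-$. Summing (10) over $\ell$ now gives (11). For symmetric steps, Sparre Andersen's theorem states that $u_j^\pm=\binom{2j}j4^{-j}$ (Feller 1971, Chapter XII). By induction, $\sum_{j<m}u_j^\pm=\prod_{j=1}^{m-1}(2j+1)/(2j)$. □

We return to the sample. In the setting of Theorem 4.2, write $h=h_n(x_n)$, $\delta=\delta_n(x_n)$ and $R=\widehat d_1(x_n)$. Put
$$\eta=\delta/h=(k_2/k_1)^{1/p},\qquad v=k_1\eta.$$
By A1, $\eta\to0$ and $v\ge k_2\to\infty$. Define
$$Z_n(t)=\frac{p\sqrt v}\delta\big(R-\widehat d_1(x_n+\delta t)\big),\qquad r_n(t)=\frac{\widehat d_2(x_n+\delta t)}\delta,$$
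$$e_n(t)=\frac1\delta\min_j|X_j-x_n-\delta t|,\qquad Q_n(t)=Q(x_n+\delta t).$$

**Proposition 6.5** *Under the assumptions of Theorem 4.2,*
$$(Z_n,r_n,e_n,Q_n)\to_{\mathcal D}(Z_\mu,1,0,\|H\|^2)$$
*in the topology of locally uniform convergence, with $H$ independent of $Z_\mu$.*

**Proof.** Fix $T$ and consider $|t|\le T$.

*Conditioning.* Let $A=B(x_n,R)$. Then $F(A)$ is the $k_1$-th order statistic of $n$ uniform variables, so $nF(A)=k_1+O_P(\sqrt{k_1})$. Since $f$ is continuous at $x$, this implies $R/h\to_P1$. It suffices to prove the proposition conditionally on $R$, along any sequence of values with $nF(A)=k_1+O(\sqrt{k_1})$.

Given $R$, one observation lies on the boundary of $A$. It changes the counts below by at most one and can be ignored. The others form two independent samples, of sizes $k_1-1$ and $n-k_1$, from $F$ conditioned on $A$ and on its complement.

*Poisson approximation.* Put $R_\pm=R\pm(T+1)\delta$. Consider the shell $D_1=B(x_n,R_+)\setminus B(x_n,R_-)$ and the core $D_2=B(x_n,(T+2)\delta)$. For large $n$ they are disjoint subsets of $B(x_n,2h)$, and $D=D_1\cup D_2$ satisfies $nF(D)=O(v)$.

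We use two standard bounds on total variation distance. A binomial law with success probability $\theta$ is within $\theta$ of the Poisson law with the same mean. Poisson processes with intensities $g_1$ and $g_2$ are within $\{\int(\sqrt{g_1}-\sqrt{g_2})^2\}^{1/2}$ of each other.

An observation from either of the two samples falls in $D$ with probability $O(\eta)$. Both samples have intensity $nf\cdot(1+O(k_1^{-1/2}))$ on their domains. So, at a cost of $O(\eta+\sqrt{v/k_1})=o(1)$, we may replace the observations in $D$ by a Poisson process of intensity $nf$.

On the core, (5) gives $f/f(x_n)=1+O(\delta/\kappa_n)=1+O(\sqrt{\eta/k_1})$. At a further cost of $O(\sqrt{k_2\eta/k_1})=o(1)$, we may take the intensity there to be the constant $nf(x_n)$. The shell and the core are now independent.

*The shell.* For $|u|\le1$, let $N(t,u)$ be the number of points in
$$B(x_n+\delta t,R+\delta u)\setminus B(x_n,R_-)\subset D_1.$$
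The hyperplanes through the faces of $B(x_n,R_-)$ cut this set into $3^p-1$ boxes. Of these, $2p$ are slabs resting on the faces, with thicknesses $\delta(T+1+u\pm t_i)$.

A slab of thickness $\delta y$ has expected count $(vy/2)(1+o(1))$, and different faces give independent Poisson processes in $y$. After centering and division by $\sqrt v$, these processes converge to $\beta_i^\pm(y)/\sqrt2$, where the $\beta_i^\pm$ are independent standard Brownian motions.

Each of the other boxes has $j\ge2$ thin sides, and expected count $O(k_1\eta^2)=O(v\eta)$ at maximal thickness. As a function of the $j$ thicknesses, its centered count has independent increments. By the multiparameter Doob inequality (Wichura 1969), the second moment of its supremum is at most $4^j$ times the terminal variance. These boxes therefore contribute $o_P(\sqrt v)$ uniformly.

Thus the centered version of $v^{-1/2}(N(t,u)-N(0,0))$ converges in distribution, as a process in $(t,u)$, to
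$$\frac1{\sqrt2}\sum_{i=1}^p\sum_\pm\big[\beta_i^\pm(T+1+u\pm t_i)-\beta_i^\pm(T+1)\big]. \tag{12}$$
This process is continuous, and at $u=0$ it has the law of $Z_0$ on $B(0,T)$.

For the mean, take $u=w/\sqrt v$ with $w$ bounded. By (2) and (5), uniformly in $t$ and $w$,
$$\begin{aligned}E\big[N(t,u)-N(0,0)\big]&=n\int_A\big[f(y+\delta t)-f(y)\big]dy+nf(x_n)\big[(2R+2\delta u)^p-(2R)^p\big](1+o(1))\\&=\sqrt v\,\big(\mu't+pw+o(1)\big).\end{aligned}$$
Here we used $k_1\delta/\sqrt v=\sqrt{k_1h\delta}$.

Let $V_n(t,w)=v^{-1/2}(N(t,w/\sqrt v)-N(0,0))$. We have shown that $V_n(\cdot,0)\to_{\mathcal D}Z_\mu$ and that
$$V_n(t,w)=V_n(t,0)+pw+o_P(1), \tag{13}$$
uniformly for $|t|\le T$ and bounded $w$.

In the original sample, with the boundary point counted, $A$ contains exactly $k_1$ observations. Hence $V_n(t,w)\ge0$ if and only if $\widehat d_1(x_n+\delta t)\le R+\delta w/\sqrt v$, that is, if and only if $Z_n(t)\ge-pw$. Since $\sup_t|V_n(t,0)|=O_P(1)$, relation (13) gives $\sup_{|t|\le T}|Z_n(t)-V_n(t,0)|\to_P0$.

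*The core.* After rescaling, the core points $\xi_j$ form a Poisson process of intensity $2^{-p}k_2$ on $B(0,T+2)$. Given their number, they are i.i.d. uniform.

Consider the functions $\mathbf 1_{B(t,r)}(\xi)$ for $|t|\le T$ and $r\le2$, and their products with one or two coordinates of $\xi-t$. They form finitely many bounded VC-subgraph classes, which are Glivenko–Cantelli and Donsker (van der Vaart and Wellner 1996, Section 2.6).

The Glivenko–Cantelli property gives $k_2^{-1}\#\{j:\xi_j\in B(t,r)\}\to r^p$ uniformly in probability. Therefore $r_n\to1$ and $e_n\to0$. It also shows that the covariance matrix of the points in $B(t,r_n(t))$ tends uniformly to $I/3$.

The summands of
$$\sqrt{3/k_2}\,\sum_j(\xi_j-t)\,\mathbf 1_{B(t,r)}(\xi_j)$$
have mean zero by symmetry. By the Donsker property, this process converges to a Gaussian process that is continuous in $(t,r)$ and has the law of $H$ at $r=1$. Inserting $r=r_n(t)$ and using the affine invariance of Hotelling's statistic gives $Q_n\to_{\mathcal D}\|H\|^2$.

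Joint convergence and independence follow from the independence of shell and core. □

**Lemma 6.6** *Under A1 and A2 there are a constant $c_0>0$ and events $\Omega_n$ with $P(\Omega_n)\to1$ such that:*

*(i) on $\Omega_n$, distinct candidates are at least $c_0(k_2/n)^{1/p}$ apart;*

*(ii) for every $\epsilon>0$ there is a compact $K\subset U$ with $\#(\mathcal W_n\setminus K)\le\epsilon n/k_2$ on $\Omega_n$ for large $n$.*

**Proof.** Let
$$\rho(x)=c_0\min\big\{1+|x|,\ (k_2/n)^{1/p}(1+|x|)^{1+\gamma/p}\big\}.$$
For $c_0\le1/2$ small enough, the bound in A2 gives $F(B(x,\rho(x)))\le k_2/(2n)$ for all $x$.

Let $\Omega_n$ be the event that $X_j\in U$, $|X_j|\le n^{2/\gamma}$ and $\widehat d_2(X_j)>\rho(X_j)$ for all $j$. By the tail bound and Chernoff's inequality,
$$P(\Omega_n^c)\le O(1/n)+ne^{-c_1k_2}\to0$$
for some $c_1>0$. On $\Omega_n$, distinct candidates satisfy $|W-W'|>\min(\rho(W),\rho(W'))$. This proves (i).

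By a comparison of volumes, the region $2^j\le1+|x|<2^{j+1}$ contains at most $C_1(1+2^{-j\gamma}n/k_2)$ candidates. Only $O(\log n)$ of these regions contain data, and $\log n=o(n/k_2)$. Hence, for a sufficiently large fixed $J$ and large $n$, at most $\epsilon n/(2k_2)$ candidates lie outside $B(0,J)$.

The set $\partial U\cap B(0,J+1)$ is compact and has measure zero, so the volume of its $2a$-neighborhood tends to zero with $a$. By (i), for small $a>0$ and large $n$, at most $\epsilon n/(2k_2)$ candidates in $B(0,J)$ lie within distance $a$ of $\partial U$. The set $K=\{x\in U:|x|\le J,\ \operatorname{dist}(x,\partial U)\ge a\}$ has the required property. □
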